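# Why the Cactus Has Arms: Optimal Noise in the Large-Composition Regime Is Never Unimodal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under many independent compositions, the best noise for differential privacy minimizes the largest Kullback–Leibler divergence from its own shifts. Numerical solutions of this problem have regularly spaced peaks and are known as cactus distributions. We ask whether these arms belong to the exact solution, and whether they survive at small sensitivity, where Gaussian noise is asymptotically optimal. Both answers are yes. For every power cost, sensitivity and budget, no optimal noise is unimodal. For variance $\sigma^2$ and sensitivity $s\ll\sigma$, every optimal density is, to first order, a Gaussian multiplied by $1+\kappa(s/\sigma)\cos(2\pi x/s)$, with an explicit constant $\kappa\approx0.59$. The number of arms therefore tends to infinity as the sensitivity vanishes. We also find the exact asymptotic gain over the best unimodal noise. It is an explicit multiple of $(s/\sigma)^5e^{-(2\pi+4)\sigma^2/s^2}$. Thus the first-order shape of the optimizer is selected by an effect smaller than every power of $s/\sigma$.

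## 1 Introduction

When a query of sensitivity $s$ is answered repeatedly with independent noise of density $p$, the privacy loss per answer concentrates around a KL-divergence. This led Alghamdi, Asoodeh, Calmon, Kosut, Sankar and Wei [1] to the problem

$$
\mathrm{KL}^\star:=\min_{p:\ \mathbb E_p[c]\le C}\ \sup_{|a|\le s}D(p\|T_ap),\tag{1}
$$

where $T_a$ is the shift by $a$ and $c$ is a cost function. They proved that the minimum is attained and that non-additive mechanisms do no better [1, Theorem 1]. They also solved a quantized version of (1). Its solution has side peaks, which gave the cactus mechanism its name.

The peaks are unexpected, since they move mass to where it costs more. They might be an artifact of quantization. They might also be confined to large sensitivities. Indeed, as $s\to0$ the divergence of a fixed smooth density is governed by its Fisher information, which the Gaussian minimizes under quadratic cost [2]. It is therefore natural to expect a threshold in $s$ below which the optimizer is bell-shaped.

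We show that there is no such threshold, and we describe what happens instead.

1. For $c(x)=|x|^\alpha$ and all $\alpha,s,C>0$, no solution of (1) is unimodal (Thm. 1). The worst-case divergence is always reached already by shifts bounded away from $s$.
2. For quadratic cost and $s/\sigma\to0$, we determine the first-order correction to the Gaussian (Thm. 2). It is a cosine of period $s$ with a universal amplitude. It produces at least $(7.47\ldots-o(1))\sigma/s$ arms, and it multiplies the Fisher information by at least $7.97\ldots-o(1)$.
3. In the same regime we compute the loss from restricting (1) to unimodal noise, including the leading constant (Thm. 3).

### 1.1 Related Work

For one query under pure differential privacy, the unimodal staircase density is optimal [3]. For one query under approximate differential privacy, Selvi, Liu and Wiesemann [4] found numerically that monotone noise can be strictly suboptimal. The same authors later designed Gaussian mixtures for that setting [5]. Gilani et al. [6] extended the numerical approach of [1] to Rényi divergences, and they recover the cactus at orders near one. To our knowledge, no previous theorem establishes the arms of a solution of (1), for any values of the parameters.

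Several ingredients have precedents. That the largest shift is the worst one for monotone noise is used, for example, in [7]. Shamai and Verdú [8] showed that the worst noise for a binary-input channel, where only one shift matters, lives on lattices. Our proof that lattices with different offsets cannot all be equally good borrows the idea of complexifying the offset from Thomas's argument against flat spectral bands [9]. Our equation is nonlinear, however, and the contradiction is a different one.

For the exponentially small term we follow the strategy used for separatrix splitting [10]: compare two analytic solutions near a complex singularity, and return to the real axis by periodicity. The tangent kernel in Appendix B is a standard tool for difference equations [11].

### 1.2 Notation

We write $(T_af)(x)=f(x-a)$ and $\mathbb E_p[f]=\int fp$, and abbreviate probability density function as PDF. The centered Gaussian PDF of variance $\sigma^2$ is $\varphi_\sigma$. The Fisher information is $I(p)=4\|(\sqrt p)'\|_2^2$, with value $\infty$ if $\sqrt p\notin H^1(\mathbb R)$. Norms of $1$-periodic functions are taken over one period, and $\hat g(n)=\int_0^1g(x)e^{-2\pi inx}dx$. A *coset* is a set $\theta+\mathbb Z$. The symbol $c_0$ denotes a positive absolute constant that may change between occurrences.

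## 2 Optimal Noise Is Never Unimodal

### 2.1 Assumptions and Definitions

Throughout, $c(x)=|x|^\alpha$ with $\alpha>0$. Rescaling changes only $C$, so we take $s=1$. A PDF is *optimal* if it solves (1).

**Definition 1.** A PDF is *unimodal* if it has a version that is nondecreasing up to some point and nonincreasing afterwards. It has an *arm* in an interval if, for every version $p$, the interval contains points $x<y<z$ with $p(y)>\max(p(x),p(z))$.

It is convenient to symmetrize the divergence and remove the constraint. Set

$$
J_a(p):=\tfrac12\int(p-T_ap)\log\frac p{T_ap},\qquad J(p):=\sup_{0\le a\le1}J_a(p),
$$

$$
\mathcal L_\lambda(p):=J(p)+\lambda\mathbb E_p[c],\qquad m(\lambda):=\inf_p\mathcal L_\lambda(p).
$$

**Lemma 1.** For each $C>0$ there is a $\lambda>0$ such that every optimal $p$ satisfies $J(p)=\mathrm{KL}^\star$ and $\mathcal L_\lambda(p)=m(\lambda)=\mathrm{KL}^\star+\lambda C$. Moreover, $\lambda\to0$ as $C\to\infty$.

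*Proof.* The function $\mathrm{KL}^\star(C)$ is convex. It is positive because the minimum is attained, and it tends to zero as $C\to\infty$. Hence it has a subgradient $-\lambda<0$ at $C$, and $\lambda\to0$ as $C\to\infty$.

By joint convexity, the even part $\bar p$ of any PDF $p$ satisfies $D(\bar p\|T_{\pm a}\bar p)\le J_a(p)$. So for $p$ of finite cost,

$$
J(p)\ge\mathrm{KL}^\star(\mathbb E_p[c])\ge\mathrm{KL}^\star(C)-\lambda(\mathbb E_p[c]-C).
$$

An optimal $p$ has $J(p)\le\mathrm{KL}^\star(C)$ and $\mathbb E_p[c]\le C$, which forces equality. ∎

### 2.2 Existence of Arms

**Theorem 1.** Let $\alpha,C>0$ be arbitrary and let $p$ be optimal. There is an $a_0<1$ such that

$$
\sup_{0\le a\le a_0}J_a(p)=\mathrm{KL}^\star.\tag{2}
$$

Consequently, $p$ is not unimodal.

*Proof sketch.* The full proof is in Appendix A. If (2) fails, then $p$ also solves the problem in which only the shift $a=1$ is considered. That problem decouples over cosets. Since $p$ is positive almost everywhere, almost all cosets must be equally good. We rule this out by analytic continuation in the offset of the coset. ∎

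## 3 Small Sensitivity: A Universal Ripple

We now take $c(x)=x^2$ and $C=\sigma^2\to\infty$, which is the limit $s/\sigma\to0$. Define $\kappa>0$ by

$$
2\kappa^2:=\min_{0<a<1}\frac{1-a^2}{\sin^2\pi a}.\tag{3}
$$

The logarithm of this ratio has second derivative $2\pi^2/\sin^2\pi a-(1-a)^{-2}-(1+a)^{-2}>0$, so the minimizer $a_*$ is unique. Numerically, $a_*\approx0.589$ and $\kappa\approx0.5945$.

**Theorem 2.** Let $p_\sigma$ be any optimal PDF. The following hold as $\sigma\to\infty$.

(i) We have

$$
\int_{\mathbb R}\Big|p_\sigma(x)-\varphi_\sigma(x)\Big(1+\frac\kappa\sigma\cos2\pi x\Big)\Big|\,dx=o(1/\sigma).
$$

(ii) Fix $K<2\pi\kappa$. For all large $\sigma$, the PDF $p_\sigma$ has an arm in $(n-\frac12,n+\frac12)$ for every integer $n$ with $|n|\le K\sigma$.

(iii) $J_{a_*}(p_\sigma)/\mathrm{KL}^\star\to1$, and $\liminf\sigma^2I(p_\sigma)\ge1+2\pi^2\kappa^2$.

Thus the exact optimizers approach the Gaussian in total variation, but they are far from minimizing Fisher information. A shift of about $59\%$ of the sensitivity leaks asymptotically as much as the worst shift.

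Let $\mathrm{KL}^\star_{\rm uni}$ be the infimum in (1) over unimodal PDFs.

**Theorem 3.** As $\sigma\to\infty$,

$$
\mathrm{KL}^\star_{\rm uni}-\mathrm{KL}^\star\sim\frac{2\sqrt2\,\kappa\,e^{\pi/2}}{\pi^{5/2}}\;\sigma^{-5}e^{-(2\pi+4)\sigma^2}.
$$

*Proof sketch for Theorems 2 and 3.* Appendix B shows that the value of the single-shift problem on $\theta+\mathbb Z$ is a constant minus $\Delta(\cos2\pi\theta+o(1))$, where $\Delta>0$ is exponentially small. Appendix C deduces the theorems from this.

The optimizer gains by moving mass towards the better cosets. Doing so is free as long as the intermediate shifts have slack. A ripple $1+(\beta/\sigma)\cos2\pi x$ gives $2\sigma^2J_a\approx a^2+2\beta^2\sin^2\pi a$, so the slack runs out at $\beta=\kappa$ and $a=a_*$. The size of $\Delta$ therefore determines the gain but has no effect on the amplitude. Higher harmonics are excluded because $a_*$ is irrational. ∎

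**Remark 1.** We neither assume nor prove that the optimizer is unique. The number of arms in Theorem 2(ii) is a lower bound.

**Remark 2.** By Theorem 3, unimodal noise matches $\mathrm{KL}^\star$ to every order in $1/\sigma$. A numerical solver would need exponentially small tolerance in the objective to be forced to display the arms. For the same reason, restricting to unimodal noise loses essentially nothing when $s/\sigma$ is small.

## Appendix A. Proof of Theorem 1: Existence of Arms

Let $p$ be optimal, take $\lambda$ from Lemma 1, and write $m=m(\lambda)$. Since $J(p)<\infty$, the set $\{p=0\}$ is invariant under every translation, up to null sets. Hence $p>0$ a.e. Define

$$
G(z):=e^z-1+z,\qquad u(x):=\log\frac{p(x-\frac12)}{p(x+\frac12)},\qquad V(x):=2\lambda|x|^\alpha-2m.
$$

In Steps 1–4 we assume that (2) fails for every $a_0<1$ and derive a contradiction.

• *Step 1: Only the unit shift matters.*

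We claim that every PDF $v$ satisfies

$$
J_1(v)+\lambda\mathbb E_v[c]\ge m.\tag{4}
$$

We may assume that $v$ has finite cost. Convolution with a narrow Laplace density does not increase $J_1$ and changes the cost arbitrarily little. So we may also assume that $\log v$ is Lipschitz, which makes $a\mapsto J_a(v)$ continuous.

Given $\epsilon>0$, choose $a_0<1$ such that $J_a(v)\le J_1(v)+\epsilon$ on $[a_0,1]$. On $[0,a_0]$, the values $J_a(p)$ are bounded away from $J(p)$. By convexity, for small $\tau>0$,

$$
m\le\mathcal L_\lambda((1-\tau)p+\tau v)\le(1-\tau)m+\tau\big(J_1(v)+\epsilon+\lambda\mathbb E_v[c]\big).
$$

This proves (4).

• *Step 2: The Euler–Lagrange equation.*

By (4) and homogeneity, the functional $J_1(v)+\int(\lambda c-m)v$ is nonnegative on nonnegative integrable functions. It vanishes at $p$. Differentiate it along $p(1+\tau1_S)$, where $S$ has diameter less than one and $u(x\pm\frac12)$ is bounded on $S$. This gives

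$$
G\big(u(x-\tfrac12)\big)+G\big(-u(x+\tfrac12)\big)=V(x)\quad\text{a.e.}\tag{5}
$$

We also need a growth bound. Take the one-sided derivative along $p+\tau v$ with $v=e^{-|x|}$. The integrand of $J_1$ is convex and homogeneous. Its difference quotients therefore decrease as $\tau\downarrow0$ and are bounded above by the integrand of $J_1(v)$. Monotone convergence yields

$$
\int\big[v(x-\tfrac12)G(-u(x))+v(x+\tfrac12)G(u(x))\big]dx<\infty.
$$

Hence $\int e^{|u(x)|-|x|}dx<\infty$, and $|u(x)|\le|x|+O(1)$ along almost every coset.

• *Step 3: The tail is analytic.*

Let $\mathcal D=\{\Re x>R_0\}\cup\{|\Im x|>R_0\}$, and continue $V$ from the positive axis using the principal power. On $\mathcal D$, equation (5) for an unknown $U$ reads

$$
e^{U(x)}=V(x+\tfrac12)+2+U(x+1)-U(x)-e^{-U(x+1)}.
$$

Substitute $U=\log2\lambda+\alpha\log x+f$, divide by $2\lambda x^\alpha$, and take logarithms. This gives a fixed-point equation for $f$ in the unit ball of bounded holomorphic functions on $\mathcal D$. The map has values $O(R_0^{-\min(1,\alpha)})$ and Lipschitz constant $O(R_0^{-\alpha})$.

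For large $R_0$ we thus obtain a holomorphic solution $U$ with $\Re U>0$, which is real on the real axis. The function $G$ is an analytic diffeomorphism of $\mathbb R$, so backward recursion extends $U$ real-analytically to $(-\frac12,\infty)$.

We claim that $u=U$ a.e. on this interval. On almost every coset, $p$ is summable, so $u$ is positive at arbitrarily large points. If $u(x+\frac12)>0$, then $G(u(x-\frac12))>V(x)$. Backward induction shows that $u\to+\infty$ along the coset. Subtracting the equations for $u$ and $U$ and using the mean value theorem, we get

$$
|u-U|(x)\le\tfrac12|u-U|(x+1)
$$

for large $x$. The growth bound forces $u=U$ for large $x$, and backward recursion proves the claim.

Applying the same argument to $p(-x)$ gives $u(x)=-U(-x)$ for a.e. $x<\frac12$. By (5) and continuity,

$$
G\big(-U(\tfrac12-\theta)\big)+G\big(-U(\tfrac12+\theta)\big)=2\lambda|\theta|^\alpha-2m,\qquad|\theta|<1.\tag{6}
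$$

The left side is analytic at zero. This is a contradiction unless $\alpha$ is an even integer.

• *Step 4: Even exponents.*

Now $V$ is a polynomial. Define holomorphic germs at $\theta=0$ by

$$
u_k(\theta)=U(\theta+k+\tfrac12)\quad(k\ge0),\qquad u_k(\theta)=-U(-\theta-k-\tfrac12)\quad(k<0).
$$

By the recursion and (6),

$$
G(u_{k-1})+G(-u_k)=V(\theta+k)\qquad(k\in\mathbb Z).\tag{7}
$$

Fix an integer $N>R_0+1$. The functions $u_N$ and $u_{-N}$ are holomorphic on $\mathcal D'=\{|\Re\theta|<\frac12\}\cup\{\Im\theta>R_0\}$, and there

$$
\Re u_{-N}<0<\Re u_N.\tag{8}
$$

Let $\mathcal O\subset\mathcal D'$ be the open set on which $\Re V(\theta+k)>0$ for all $|k|\le N$. It contains $y+i(R_0+1)$ for large real $y$.

We show that $u_N,\dots,u_{-N}$ can all be continued along some path in $\mathcal D'$ from $0$ to $\mathcal O$. The critical values of $G$ form the discrete set $\Sigma=\{-2+(2j+1)\pi i:j\in\mathbb Z\}$.

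Moreover, $G$ has no finite asymptotic value. Indeed, if $G(z)$ stays bounded along a curve tending to infinity, then $e^z/z\to-1$. It follows that $\Re z=\log|z|+o(1)$, that $|\Im z|\to\infty$, and that $e^{i\Im z}$ converges. This is impossible along a curve. By the standard covering property of an entire function away from its critical and asymptotic values, $G$ is a covering over $\mathbb C\setminus\Sigma$.

Suppose that $u_N,\dots,u_k$ have been continued along a polygonal path. Then so has $V(\theta+k)-G(-u_k)$, whose initial value is real and hence outside $\Sigma$. This function meets $\Sigma$ at finitely many points of the path. A small deformation, keeping the endpoint in $\mathcal O$, avoids these points and preserves the earlier continuations. Lifting through $G$ now continues $u_{k-1}$. By induction we obtain the required path.

At its endpoint, (7) and (8) both hold. Observe that $\Re z\le0$ implies $\Re G(z)\le0$. If $\Re u_k>0$, then (7) gives $\Re G(u_{k-1})>0$, and therefore $\Re u_{k-1}>0$. Starting from $k=N$, we arrive at $\Re u_{-N}>0$, contrary to (8). This proves (2).

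• *Step 5: A unimodal PDF cannot satisfy (2).*

For $y,z>0$,

$$
(y-z)\log\frac yz=\int_0^\infty\!\!\int_0^\infty(1_{y>t}-1_{z>t})(1_{y>r}-1_{z>r})\frac{dt\,dr}r.
$$

Suppose $p$ is unimodal, so that its superlevel sets are nested bounded intervals. Then $2J_a(p)$ is an integral, over pairs $I\subset I'$ of these intervals, of

$$
\int(1_I-1_{I+a})(1_{I'}-1_{I'+a})=\min\big(|I|,(a-d_-)^+\big)+\min\big(|I|,(a-d_+)^+\big),
$$

where $d_-$ and $d_+$ are the distances between the left and right endpoints. Each term is nondecreasing in $a$.

Fix $a_0\in(0,1)$. Since $p>0$, all sufficiently low superlevel sets have length greater than one. Among those levels, a set of positive measure has right endpoints within $a_0$ of one another. For such pairs, the last term increases strictly on $[a_0,1]$. Thus $\sup_{a\le a_0}J_a(p)<J_1(p)$, which contradicts (2). ∎

## Appendix B. The Single-Shift Problem on Cosets

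From now on $c(x)=x^2$. We use a parameter $h\to0^+$ and set

$$
\lambda=2h^2(1-h),\qquad\eta=\sqrt{2h},\qquad\Delta=\frac{16\sqrt2}{e\,\pi^{5/2}}\,h^2e^{-(\pi+2)/h}.
$$

All error terms are uniform in the remaining variables.

**Proposition 1.** For small $h$ there are an even $C^2$ PDF $q=e^{-\ell}$, whose sum over every coset is one, and an even $1$-periodic function $E$, such that $u(x):=\ell(x+\frac12)-\ell(x-\frac12)$ satisfies

$$
G\big(u(x-\tfrac12)\big)+G\big(-u(x+\tfrac12)\big)=2\lambda x^2-2E(x).\tag{9}
$$

They have the following properties.

(a) $\bar E:=\int_0^1E\sim2h$, and $E(x)=\bar E-\Delta(\cos2\pi x+o(1))$.

(b) $u(x)\ge c_0\min(hx,1)$ for $x\ge\frac12$. Also $e^{|u(x)|}=O(1+x^2)$ and $q(x)=O(\sqrt h\,e^{-c_0\min(hx^2,|x|)})$.

(c) On every coset, $\sum|q-\varphi_{1/\eta}|=O(h)$ and $\sum x^2q(x)=\frac1{2h}+\frac14+o(1)$.

(d) $\ell''(x)=2h+O(h^{3/2}+h^2|x|)$ and $\ell'(x)=O(h(1+|x|))$. The PDF $q$ is unimodal.

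*Proof.* We construct a solution from $+\infty$, reflect it, and measure the mismatch between the two near a complex branch point.

• *Step 1: An approximate solution.*

On the plane cut along $\{iy:|y|\ge1\}$, put

$$
\rho(z)=\sqrt{1+z^2},\qquad b(z)=z+\rho(z)=e^{\operatorname{arsinh}z},\qquad A(z)=\int_0^zb=\tfrac14G(2\operatorname{arsinh}z).
$$

Note that $b(-z)=1/b(z)$. Write $t=hx$, $t_\pm=t\pm h/2$, $u=2\operatorname{arsinh}\zeta(t)$ and $E=2h+2\nu h^2$. For now, $\nu$ is a complex constant with $|\nu|<1$. Equation (9) becomes

$$
A(\zeta(t_-))+A(-\zeta(t_+))=t^2-h\rho(t)^2-\nu h^2.\tag{10}
$$

We seek $\zeta$ on $\Omega=\{\Re t>-3h,\ |\Im t|<1-h\}$. Let $\langle t\rangle=1+|t|$. We use the identity

$$
2\cosh(\Re\operatorname{arsinh}t)=|t-i|+|t+i|,\tag{11}
$$

and the inequality $\Re\operatorname{arsinh}t\ge\operatorname{arsinh}\Re t$ for $\Re t\ge0$. On $\Omega$ we have $|b|\asymp\langle t\rangle$ and $\langle t\rangle/|\rho|=O(h^{-1/2})$.

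If $t\in\Omega$ and $z-t=O(h|\rho(t)|+h^{3/2}\langle t\rangle)$, then $|z-t|$ is $O(\sqrt h)$ times the distance from $t$ to the cuts. Hence $|\rho|$ and $|b|$ are comparable at $z$ and $t$. They are also comparable at horizontal distance $O(h)$. This justifies the Taylor estimates below.

Set

$$
\chi(t)=-\frac{t\rho}{2(1+\rho)},\qquad\zeta_0=t+h\chi.
$$

Then $\zeta_0$ is odd, $2t\chi=\rho-\rho^2$, $|\chi|\le|\rho|/2$ and $\rho\chi'=O(\langle t\rangle)$. Let $R(t)$ be the left side of (10) minus the right side, evaluated at $\zeta_0$. Since $A(z)+A(-z')=\frac12(z^2+z'^2)-\int_z^{z'}\rho$, we have exactly

$$
R=Q+(\tfrac14+\nu)h^2-\tfrac14h^3+\tfrac12h^2\big(\chi(t_-)^2+\chi(t_+)^2\big)-\psi(t_+)+\psi(t_-).
$$

Here $\psi(t)=\int_t^{\zeta_0(t)}\rho$, and $Q$ is the error of the trapezoid rule:

$$
Q(t)=\frac h2\big(\rho(t_-)+\rho(t_+)\big)-\int_{t_-}^{t_+}\rho=\frac12\int_{-h/2}^{h/2}\Big(\frac{h^2}4-v^2\Big)\rho(t+v)^{-3}dv.\tag{12}
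$$

The derivative $\psi'=\rho(\zeta_0)-\rho+h\chi'\rho(\zeta_0)$ is $O(h\langle t\rangle)$. Near zero it equals $-h/4+O(h|t|^2+h^2)$. Therefore

$$
R=Q+O(h^2\langle t\rangle^2),\qquad Q=O(h^3|\rho|^{-3}),\tag{13}
$$

$$
R=h^2\big(\nu+\tfrac12+O(h+|t|^2)\big)\qquad(|\Im t|\le\tfrac12).\tag{14}
$$

• *Step 2: The exact solution.*

Write $\zeta=\zeta_0+\delta$ and $b_0=b\circ\zeta_0$. Then (10) becomes

$$
b_0(t_-)\delta(t_-)-\delta(t_+)/b_0(t_+)=-R(t)-\mathcal N[\delta](t),
$$

where $\mathcal N$ collects the two quadratic Taylor remainders. The linear operator on the left has the right inverse

$$
\mathcal Sf(t)=\sum_{k\ge0}P_k(t)f\big(t+(k+\tfrac12)h\big),\qquad P_k(t)=\frac1{b_0(t)}\prod_{j=1}^kb_0(t+jh)^{-2}.
$$

Since $\log|b_0|=\Re\operatorname{arsinh}t+O(h)$, we have

$$
P_k(t)=O\big(\langle t\rangle^{-1}e^{-c_0\min(hk^2,k)}\big).
$$

Thus $|f|\le\langle t\rangle^2$ implies $\mathcal Sf=O(h^{-1/2}\langle t\rangle)$. Also $|\rho(t+(k+\frac12)h)|^2\ge c_0h(1+k)$, so the $k$th term of $\mathcal SQ$ is $O(h^{3/2}(1+k)^{-3/2})$. In the norm $\|f\|=\sup_\Omega|f|/\langle t\rangle$, it follows that $\|\mathcal SR\|\le K_0h^{3/2}$ for an absolute constant $K_0$.

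Consider the ball $\|\delta\|\le2K_0h^{3/2}$. The second derivatives in $\mathcal N$ are values of $A''=b/\rho$, and are $O(h^{-1/2})$. Hence

$$
\|\mathcal S\mathcal N[\delta]\|=O(h^2),\qquad\|\mathcal S\mathcal N[\delta]-\mathcal S\mathcal N[\tilde\delta]\|=O(\sqrt h)\,\|\delta-\tilde\delta\|.
$$

The contraction principle gives a solution $\zeta(t;\nu)$ of (10). It is jointly holomorphic and real for real arguments, and

$$
\delta=-\mathcal SR+O(h^2\langle t\rangle)=O(h^{3/2}\langle t\rangle).\tag{15}
$$

By (14),

$$
\delta(t)=O\big(h^{3/2}(|\nu+\tfrac12|+t^2+\sqrt h)\big)\qquad(0\le t\le1).\tag{16}
$$

The reflection $-\zeta(-t;\nu)$ also solves (10). The mismatch is the even function

$$
W(x,\nu)=\zeta(hx;\nu)+\zeta(-hx;\nu)=\delta(hx)+\delta(-hx),
$$

defined for $|\Re x|<3$ and $|\Im x|<1/h-1$. For $t=O(h)$ and $k=O(h^{-1/2})$ we have $P_k=e^{-hk^2}(1+o(1))$. By (14), (15) and dominated convergence,

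$$
W(x,\nu)=-\sqrt\pi\,h^{3/2}\big(\nu+\tfrac12+o(1)\big)\qquad(|x|<2).
$$

By Rouché's theorem, $W(x,\cdot)$ has exactly one zero $\nu(x)$ in the disc $|\nu+\frac12|<\frac14$. This zero is holomorphic and even in $x$, is real for real $x$, and equals $-\frac12+o(1)$. On the same disc, Cauchy's estimate gives

$$
\partial_\nu W=-\sqrt\pi\,h^{3/2}(1+o(1)).\tag{17}
$$

• *Step 3: The mismatch is periodic after normalization.*

Subtract the equations satisfied by $\zeta$ and its reflection. For $|\Re x|<2$ this gives $W(x+\frac12)=M(x)W(x-\frac12)$, where $M$ is holomorphic and

$$
M=b_0(t_-)b_0(t_+)\big(1+O(h^{3/2}/|\rho|)\big).
$$

In particular, $\nu(x)$ extends to a $1$-periodic function on $|\Im x|\le1$. Define

$$
\Lambda(x)=\frac2h\int_0^{hx}\Big(\operatorname{arsinh}t+h\frac\chi\rho\Big)dt.
$$

The integrand equals $\log b_0+O(h^2/|\rho|)$, and its second derivative is $O(|\rho|^{-3})$. By the trapezoid rule,

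$$
\mu(x):=\log M(x)-\Lambda(x+\tfrac12)+\Lambda(x-\tfrac12)=O\big(h^{3/2}|\rho|^{-1}+h^2|\rho|^{-3}\big).
$$

Both $\sup|\mu|$ and the integral of $|\mu|$ along the imaginary segment are $O(\sqrt h)$. Put $H=1/h-2$ and

$$
\omega(x)=\frac1{2i}\int_{-i(H+1/2)}^{i(H+1/2)}\mu(y)\tan\pi(x-y)\,dy\qquad(|\Re x|<\tfrac12).
$$

Deforming the contour by a detour of radius $\frac14$ around the nearby pole continues $\omega$ to a neighborhood of the rectangle $|\Re x|\le\frac12$, $|\Im x|\le H$. It also shows that $\omega=O(\sqrt h)$ there. The residue theorem gives $\omega(x+\frac12)-\omega(x-\frac12)=\mu(x)$. Hence

$$
F:=We^{-\Lambda-\omega}
$$

extends to a $1$-periodic holomorphic function on $|\Im x|\le H$.

• *Step 4: The first Fourier coefficient.*

On the top side of the rectangle, write $x=i/h+\xi$, where $\Im\xi=-2$ and $|\Re\xi|\le\frac12$. Then $t=i+h\xi$. By (11), $\Re\operatorname{arsinh}(\pm t+jh)\ge c_0\min(\sqrt{jh},1)$ for $j\ge5$. So on this side we have the stronger bound

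$$
P_k(\pm t)=O\big(e^{-c_0\min(h^{1/2}k^{3/2},\,k)}\big).
$$

By (13) and (15), it follows that $\delta(\pm t)=-\mathcal SQ(\pm t)+O(h^{5/3})$.

For fixed $k$ we have $P_k(\pm t)\to\mp i(-1)^k$. By (12),

$$
h^{-3/2}Q(i+h\xi)\to\tau(\xi):=\frac12\int_{-1/2}^{1/2}\big(\tfrac14-v^2\big)\big(2i(\xi+v)\big)^{-3/2}dv,
$$

locally uniformly on $\Im\xi=-2$. Since $Q$ is even, the summable bound from Step 2 gives

$$
h^{-3/2}W(i/h+\xi)\to i\sum_{k\in\mathbb Z}(-1)^k\tau(\xi+k+\tfrac12)\tag{18}
$$

uniformly on the top side.

Next, $(2i\xi)^{-3/2}=\int_0^\infty\sqrt{y/2\pi}\,e^{-i\xi y}dy$, and $\int_{-1/2}^{1/2}(\frac14-v^2)\cos\pi v\,dv=4/\pi^3$. Unfolding the sum in (18) and using Fourier inversion at $y=\pi$, we obtain

$$
h^{-3/2}\int_{-1/2-2i}^{1/2-2i}W(i/h+\xi)e^{i\pi\xi}d\xi\to\int_{\mathbb R-2i}\tau(\xi)e^{i\pi\xi}d\xi=2\pi\cdot\frac1{\sqrt2}\cdot\frac2{\pi^3}=\frac{2\sqrt2}{\pi^2}.
$$

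Direct integration gives $2\int_0^i\operatorname{arsinh}t\,dt=2-\pi$ and $2\int_0^i\chi/\rho\,dt=1-\log2$. Hence

$$
\Lambda(i/h+\xi)=\frac{2-\pi}h+1-\log2+i\pi\xi+o(1).
$$

Since $e^{2\pi ix}=e^{-2\pi/h}e^{2\pi i\xi}$, computing $\hat F(-1)$ on the top side yields

$$
\hat F(-1)\sim\Phi:=\frac{4\sqrt2}{e\pi^2}\,h^{3/2}e^{-(\pi+2)/h}.
$$

The functions $W$ and $\Lambda$ are even and $\omega=o(1)$, so the bottom side gives $\hat F(1)\sim\Phi$. The same estimates give $\hat F(\pm n)=O(\Phi e^{-2\pi(n-1)H})$ for $n\ge2$.

Now take $\nu=\nu(\frac14)$, so that $F(\frac14)=0$. Then $\hat F(0)=o(\Phi)$. On $|\Re x|\le\frac12$, $|\Im x|\le1$ we have $\Lambda+\omega=o(1)$, and therefore $W(x,\nu(\frac14))=2\Phi(\cos2\pi x+o(1))$. By (17),

$$
\nu(x)-\nu(\tfrac14)=\frac{2\Phi}{\sqrt\pi\,h^{3/2}}\big(\cos2\pi x+o(1)\big)\qquad(|\Im x|\le1).
$$

Setting $E(x)=2h+2h^2\nu(x+\frac12)$ proves (a). By Cauchy's estimate, $\nu'$ and $\nu''$ are exponentially small on $\mathbb R$.

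• *Step 5: The density.*

For $x>-2$, define $u(x)=2\operatorname{arsinh}\zeta(hx;\nu(x))$. This function is odd on $(-2,2)$, because $W(x,\nu(x))=0$. Its odd extension to $\mathbb R$ solves (9). Define $q$ by $q(x-\frac12)=e^{u(x)}q(x+\frac12)$, normalized to have sum one on each coset.

By (15), $u(x)=2\operatorname{arsinh}\zeta_0(hx)+O(h^{3/2})$. This gives the bounds on $u$ in (b), and also $u(x)=O(h(1+|x|))$. Summing these bounds shows that $q$ is well defined and gives the bound on $q$ in (b).

For $|x|\le h^{-1/2}\log(1/h)$, estimate (16) gives

$$
u(x)=2h(1-h/4)x-\tfrac13h^3x^3+o(h^{3/2}).
$$

Sum this along a coset and put $y=\eta x$. In this range, $q(x)$ is proportional to

$$
e^{-y^2/2}\Big(1+\frac{hy^2}8+\frac{hy^4}{48}+o(h)(1+|y|)\Big).
$$

The remaining tails are negligible by (b). By Poisson summation, Gaussian moment sums over a coset agree with the corresponding integrals up to exponentially small errors. Thus the mean of $y$ is $O(h)$, and the mean of $y^2$ is $1+h/2+o(h)$. Property (c) follows.

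For (d), note that $\operatorname{arsinh}\zeta-\operatorname{arsinh}\zeta_0=O(h^{3/2})$ on $\Re x>-3$, $|\Im x|<1/(2h)$, $|\nu|<1$. Cauchy's estimates give, on $\mathbb R$,

$$
u'=O(h),\qquad u'=2h+O(h^{3/2}+h^2|x|),\qquad u''=O\big(h^2+h^{3/2}(1+|x|)^{-2}\big).
$$

In particular, the normalizing series may be differentiated twice. Differentiating $\sum_kq(x+k)=1$ twice shows that, under $q$ on any coset, the mean of $\ell''$ equals the variance of $\ell'$. By the estimate for $u'$, this variance is $2h+O(h^{3/2})$. By the estimate for $u''$, two points of the same coset satisfy $\ell''(x)-\ell''(x')=O(h^{3/2}+h^2|x-x'|)$. Averaging over $x'$ gives the formula for $\ell''$. The bound on $\ell'$ follows from this formula on $[-1,1]$, together with $\ell'(0)=0$ and $u'=O(h)$.

Finally, differentiating (9) gives, for $x\ge\frac12$,

$$
\big(1+e^{u(x-1/2)}\big)u'(x-\tfrac12)-\big(1+e^{-u(x+1/2)}\big)u'(x+\tfrac12)=4\lambda x-2E'(x)>0.
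$$

If $u'$ were negative somewhere on $[0,\infty)$, iterating this inequality would make $u'$ unbounded. Hence $\ell'(x+1)\ge\ell'(x)$ for $x\ge0$. Since $\ell'>0$ on $(0,1]$, the PDF $q$ is unimodal. ∎

## Appendix C. Proofs of Theorems 2 and 3: The Ripple and Its Value

We keep the notation of Appendix B. To a PDF $p$ we associate the periodic functions

$$
w(x)=\sum_kp(x+k),\qquad g=\frac2\eta(\sqrt w-1).
$$

### C.1 Auxiliary Lemmas

The first lemma is a ground-state representation. It separates the choice of coset from the distribution within each coset.

**Lemma 2.** If $J_1(p)$ and $\mathbb E_p[c]$ are finite, then

$$
J_1(p)+\lambda\mathbb E_p[c]=\int_0^1wE+B(p),
$$

where $B(p)\ge c_0h^2\|\sqrt p-\sqrt{wq}\|_2^2$, and $B(p)=0$ if $p=wq$.

*Proof.* Let $d(y,z)=y\log(y/z)-y+z$, so that $d(y,z)\ge(\sqrt y-\sqrt z)^2$. With $p_\pm=p(x\pm\frac12)$,

$$
d(p_-,e^up_+)+d(p_+,e^{-u}p_-)=(p_--p_+)\log\frac{p_-}{p_+}+p_-G(-u)+p_+G(u).
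$$

Let $2B(p)$ be the integral of the left side. The terms on the right are integrable by Proposition 1(b), and (9) gives the identity.

For the lower bound, let $r=\sqrt p-f_0\sqrt q$, where $f_0$ is the periodic function that makes $r$ vanish on $[-\frac12,\frac12)$. The function

$$
r(x+\tfrac12)-e^{-u(x)/2}r(x-\tfrac12)=\sqrt{p_+}-\sqrt{e^{-u}p_-}
$$

has $L^2$ norm at most $\sqrt{2B(p)}$. For $x\ge1$ we have $e^{-u(x)/2}\le1-c_0h$. The triangle inequality therefore gives $\|r\|_{L^2(0,\infty)}=O(h^{-1}\sqrt{B(p)})$. The negative half-line is treated symmetrically. The triangle inequality on each coset gives $\|\sqrt w-f_0\|_2\le\|r\|_2$, which completes the proof. ∎

The next lemma shows which ripples are affordable.

**Lemma 3.** Fix $\beta\in[0,\kappa)$, and let $p=(1+\beta\eta\cos2\pi x)q$. For small $h$ we have $J(p)=J_1(p)$. Consequently $\mathcal L_\lambda(q)=\bar E$, and

$$
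m(\lambda)\le\bar E-\eta\Delta\big(\kappa/2-o(1)\big).\tag{19}
$$

*Proof.* Here $w=1+\beta\eta\cos2\pi x$. Since $p$ is even,

$$
J_a(p)=\int_0^1w(x)\log\frac{w(x)}{w(x+a)}dx+\int p(x)\big(\ell(x+a)-\ell(x)\big)dx.
$$

As a function of $a$, the first term is $2h\beta^2\sin^2\pi a+O(h^{3/2})$ in $C^1[0,1]$. For the second term, $\int p\,\ell'=0$, because $q'$ sums to zero on each coset. By Proposition 1(d), the derivative of the second term is then $2ha+O(h^{3/2})$.

Thus $J_a(p)/h\to a^2+2\beta^2\sin^2\pi a$ in $C^1[0,1]$. By (3), the limit has its unique maximum at $a=1$, where its derivative is $2$. Hence $J(p)=J_1(p)$ for small $h$.

By Lemma 2 and Proposition 1(a), $\mathcal L_\lambda(p)=\int_0^1wE=\bar E-\eta\Delta(\beta/2+o(1))$. For $\beta=0$ the integral is exactly $\bar E$. Letting $\beta\uparrow\kappa$ gives (19). ∎

The last lemma shows that every competitive PDF is subject to the same constraint.

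**Lemma 4.** Uniformly over PDFs with $\mathcal L_\lambda(p)\le\bar E$ and over $a\in[0,1]$,

$$
\|\sqrt p-\sqrt{wq}\|_2\le e^{-c_0/h},\qquad\|g\|_2=O(1),\qquad\hat g(0)=o(1),\tag{20}
$$

$$
\frac4{\eta^2}\|\sqrt p-T_a\sqrt p\|_2^2=a^2+\|g-T_ag\|_2^2+o(1)\le1+o(1),\tag{21}
$$

$$
\mathcal L_\lambda(p)\ge\bar E-\eta\Delta\big(\Re\hat g(1)+o(1)\big).\tag{22}
$$

*Proof.* Lemma 2 and Proposition 1(a) give $B(p)\le2\Delta$, which yields the first bound in (20). Restricting to $|x|\le1/h$ and using Proposition 1(b,c), we deduce that $\mathbb E_p[c]\ge(1-o(1))/(2h)$. Therefore $J(p)\le h(1+o(1))$. Since $(y-z)\log(y/z)\ge4(\sqrt y-\sqrt z)^2$,

$$
2\|\sqrt p-T_a\sqrt p\|_2^2\le J_a(p)\le h(1+o(1)).\tag{23}
$$

By Proposition 1(d), $\ell(x)-\ell(x-a)=2hax+O(h+h^2x^2)$, and this difference is also $O(h(1+|x|))$. Together with (b) and (c), this gives, on every coset,

$$
\sum(\sqrt q-T_a\sqrt q)^2=\tfrac14\eta^2(a^2+o(1)).
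$$

Put $f=\sqrt w$. Expanding the square and summing over each coset,

$$
\|f\sqrt q-T_a(f\sqrt q)\|_2^2=\|f-T_af\|_2^2+\tfrac14\eta^2(a^2+o(1))\int_0^1fT_af.
$$

By (23) and the first bound in (20), $\|f-T_af\|_2^2=O(h)$. Since $\|f\|_2=1$, it follows that $\int_0^1fT_af=1-O(h)$. This proves (21).

Averaging over $a$ gives $\hat f(0)^2=1-O(h)$. Hence $\|f-1\|_2^2=2-2\hat f(0)=O(h)$, which proves the rest of (20). Finally, substitute $w=1+\eta g+\eta^2g^2/4$ into

$$
\mathcal L_\lambda(p)\ge\bar E+\int_0^1(w-1)(E-\bar E)
$$

and use Proposition 1(a) to obtain (22). ∎

By Parseval's identity, $\|g-T_ag\|_2^2=4\sum_n|\hat g(n)|^2\sin^2\pi na$. So (21) at $a=a_*$ gives $|\hat g(1)|\le\kappa/2+o(1)$. Combining this with (19) and (22), we conclude that

$$
m(\lambda)=\bar E-\eta\Delta\big(\kappa/2+o(1)\big),\tag{24}
$$

and that minimizers of $\mathcal L_\lambda$ satisfy $\hat g(1)\to\kappa/2$.

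### C.2 Proof of Theorem 2

Let $\lambda$ be the multiplier from Lemma 1 for $C=\sigma^2$. Since $\lambda\to0$, it determines a parameter $h\to0$.

• *Step 1: Relating $h$ to $\sigma$.*

Write $q_h$ for $q$, and put $v(h)=\mathbb E_{q_h}[c]$. Let $h'$ be another parameter, with multiplier $\lambda'$. Lemmas 1 and 3 give

$$
m(\lambda')\le\mathrm{KL}^\star+\lambda'\sigma^2,\qquad\mathrm{KL}^\star+\lambda\sigma^2\le\mathcal L_\lambda(q_{h'})=\bar E(h')+(\lambda-\lambda')v(h').
$$

Thus $(\lambda'-\lambda)(v(h')-\sigma^2)\le\bar E(h')-m(\lambda')$, and the right side is exponentially small by (24). Taking $h'=h\pm h^3$ and using Proposition 1(c), we obtain

$$
\sigma^2=\frac1{2h}+\frac14+o(1).\tag{25}
$$

In particular, $\eta\sigma\to1$.

• *Step 2: Only the first harmonic survives.*

Let $g$ correspond to $p_\sigma$, and put $g^\perp=g-\kappa\cos2\pi x$. Its Fourier coefficients at $0$ and $\pm1$ tend to zero. By (21) and Parseval's identity,

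$$
\|g^\perp-T_ag^\perp\|_2^2\le1-a^2-2\kappa^2\sin^2\pi a+o(1).\tag{26}
$$

Taking $a$ near one and using periodicity gives $\|g^\perp-T_\epsilon g^\perp\|_2^2\le2|\epsilon|+o(1)$, uniformly for $|\epsilon|\le1$. By the Kolmogorov–Riesz theorem, the functions $g^\perp$ are precompact in $L^2$ along any sequence $\sigma\to\infty$. Every limit has mean zero, and by (26) it is invariant under $T_{a_*}$.

The number $a_*$ is irrational. Indeed, stationarity in (3) gives $\pi\cot\pi a_*=-a_*/(1-a_*^2)$, so a rational $a_*$ would make $\pi$ algebraic. Every limit is therefore zero, and

$$
g\to\kappa\cos2\pi x\quad\text{in }L^2.\tag{27}
$$

• *Step 3: The three conclusions.*

By (20) and (27), $\|p_\sigma-(1+\kappa\eta\cos2\pi x)q\|_1=o(\eta)$. By Proposition 1(c) and (25), $\|q-\varphi_\sigma\|_1=O(h)$. This proves (i).

For (ii), it suffices to consider sequences of integers $n$ with $\eta n\to y\in[-K,K]$. Proposition 1(c,d) gives $q(n)\asymp\sqrt h$ and $\ell(n+\theta)-\ell(n)=\eta^2n\theta+O(h)$ for $|\theta|\le\frac12$. By (20) and (27),

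$$
\frac2\eta\Big(\sqrt{p_\sigma(n+\theta)/q(n)}-1\Big)\to\kappa\cos2\pi\theta-y\theta\quad\text{in }L^2(-\tfrac12,\tfrac12).
$$

Since $|y|<2\pi\kappa$, the limit has positive derivative at $-\frac14$ and negative derivative at $\frac14$. So there are three ordered subintervals such that its values on the middle one exceed those on the outer two by a fixed margin. Convergence in $L^2$ then supplies the three points of Definition 1, for any version of $p_\sigma$.

For (iii), equations (21) and (27) give

$$
4\sigma^2\|\sqrt{p_\sigma}-T_a\sqrt{p_\sigma}\|_2^2\to a^2+2\kappa^2\sin^2\pi a.
$$

At $a=a_*$ the limit is one, so (23) gives $J_{a_*}(p_\sigma)\ge(1-o(1))/(2\sigma^2)$. Conversely, $J_{a_*}(p_\sigma)\le\mathrm{KL}^\star\le1/(2\sigma^2)$, by comparison with the Gaussian.

Finally, $I(p)\ge4a^{-2}\|\sqrt p-T_a\sqrt p\|_2^2$ for every PDF $p$ and every $a>0$. Letting $\sigma\to\infty$ and then $a\to0$ gives the bound on Fisher information. ∎

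### C.3 Proof of Theorem 3

*Lower bound.* Let $p$ be unimodal with $\mathcal L_\lambda(p)\le\bar E$. On $[-2,2]$ we have $q(x)=q(0)(1+O(h))$. By (20), the function

$$
f:=\frac2\eta\Big(\sqrt{p/q(0)}-1\Big)
$$

satisfies $\|f-g\|_{L^2(-2,2)}=o(1)$. It is monotone on $[j,j+2]$ for $j=0$ or $j=-2$. Hence, for $x\in[j,j+1]$,

$$
|f(x+\tfrac12)-f(x)|\le|f(x+1)-f(x)|.
$$

Since $g$ is periodic, the right side tends to zero in $L^2$. Thus $\|g-T_{1/2}g\|_2\to0$, and so $\hat g(1)\to0$. By (22),

$$
\mathcal L_\lambda(p)\ge\bar E-o(\eta\Delta).
$$

This bound is trivial when $\mathcal L_\lambda(p)>\bar E$, so it holds uniformly over all unimodal PDFs. By Lemma 1 and (24),

$$
\mathrm{KL}^\star_{\rm uni}-\mathrm{KL}^\star\ge\bar E-o(\eta\Delta)-m(\lambda)=\eta\Delta\big(\kappa/2-o(1)\big).
$$

*Upper bound.* We first check that $v$ is continuous for small $h$. Apply Lemma 2 to $q_h$ and $q_{h'}$, with each of the two parameters. This gives

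$$
B_h(q_{h'})+B_{h'}(q_h)=(\lambda-\lambda')\big(v(h')-v(h)\big).
$$

The right side tends to zero as $h'\to h$. Hence $q_{h'}\to q_h$ in $L^1$, and Proposition 1(b) gives $v(h')\to v(h)$.

We may therefore choose $h'$ with $v(h')=\sigma^2$. By Proposition 1(c) and (25), $1/h'-1/h\to0$. The PDF $q_{h'}$ is even, unimodal and feasible, so Lemma 3 gives $\mathrm{KL}^\star_{\rm uni}\le\bar E(h')-\lambda'\sigma^2$. Also $\mathrm{KL}^\star\ge m(\lambda')-\lambda'\sigma^2$. By (24),

$$
\mathrm{KL}^\star_{\rm uni}-\mathrm{KL}^\star\le\eta\Delta\big(\kappa/2+o(1)\big).
$$

Finally, (25) gives $1/h=2\sigma^2-\frac12+o(1)$, and therefore

$$
\frac\kappa2\,\eta\Delta\sim\frac\kappa{2\sigma}\cdot\frac{16\sqrt2}{e\,\pi^{5/2}}\cdot\frac{e^{\pi/2+1}}{4\sigma^4}\,e^{-(2\pi+4)\sigma^2}=\frac{2\sqrt2\,\kappa\,e^{\pi/2}}{\pi^{5/2}}\,\sigma^{-5}e^{-(2\pi+4)\sigma^2}.\qquad∎
$$

## References

[1] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," in *Proc. IEEE ISIT*, 2022, pp. 1838–1843. arXiv:2207.00420.

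[2] W. Alghamdi et al., "Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity," in *Proc. IEEE ISIT*, 2023.

[3] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, pp. 925–951, 2016.

[4] A. Selvi, H. Liu, and W. Wiesemann, "Differential privacy via distributionally robust optimization," arXiv:2304.12681.

[5] H. Liu, A. Selvi, and W. Wiesemann, "Mind the gap: Mixtures of Gaussians in approximate differential privacy," arXiv:2605.28078.

[6] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Optimizing noise distributions for differential privacy," in *Proc. ICML*, 2025. arXiv:2504.14730.

[7] D. M. Sommer et al., "Learning numeric optimal differentially private truncated additive mechanisms," arXiv:2107.12957.

[8] S. Shamai and S. Verdú, "Worst-case power-constrained noise for binary-input channels," *IEEE Trans. Inf. Theory*, vol. 38, no. 5, 1992.

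[9] L. E. Thomas, "Time dependent approach to scattering from impurities in a crystal," *Commun. Math. Phys.*, vol. 33, 1973.

[10] V. G. Gelfreich and V. F. Lazutkin, "Splitting of separatrices: Perturbation theory and exponential smallness," *Russian Math. Surveys*, vol. 56, no. 3, 2001.

[11] V. Buslaev and A. Fedotov, "On the difference equations with periodic coefficients," *Adv. Theor. Math. Phys.*, vol. 5, 2001.
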